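\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lo}{\underline{\Lambda}}
\newcommand{\Up}{\overline{\Lambda}}

\begin{document}

\title{Sharp Thresholds for Interpolating and Detecting Random Hyperplanes, for Almost Every Smoothness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
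Take $n$ independent uniform points in $[0,1]^d$, each carrying an independent uniform $k$-plane, where $1\le k<d$. Let $N_n$ be the largest number of them that one embedded surface, with first and second derivatives controlled by a bound $\beta$, can pass through with the prescribed tangent planes. Arias-Castro showed that $N_n$ has order $n^\rho$, where $\rho=k/(k+(d-k)(k+2))$. For every $\beta>1$ outside a countable set, we prove that $N_n/n^\rho$ converges almost surely to a constant, that its upper tail has a large deviation rate at speed $n^\rho$, and that its lower tail has speed $n$. For the same $\beta$, the detection of observations planted on such a surface has a sharp minimax threshold $\tau n^\rho$. Above it the risk is exponentially small, and below it every test is asymptotically powerless in the worst case. The constants are not explicit.
\end{abstract}

\section{Introduction}

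A smooth contour drawn with short tangent segments can remain visible among many randomly oriented segments \cite{FHH}. This observation raises two mathematical questions. How many segments line up by chance? How many must be planted before an ideal observer notices them? We study both in arbitrary dimension, in the model of Arias-Castro \cite{AC}.

Let $1\le k<d$ and let $\mathbb{G}(k,d)$ be the Grassmannian of $k$-planes in $\R^d$. The uniform law on $\X=[0,1]^d\times\mathbb{G}(k,d)$ is the product of Lebesgue measure and the rotation invariant probability. A map $f:[0,1]^k\to[0,1]^d$ \emph{interpolates} $(z,w)\in\X$ if, for some $x$, we have $f(x)=z$ and $Df(x)$ has range $w$.

For $\beta\ge1$, let $\cF_\beta$ consist of the one-to-one maps $f:[0,1]^k\to[0,1]^d$ with Lipschitz derivative such that, for all $i,j$:
\begin{itemize}
\item $1/\beta\le\|\partial_if(x)\|_\infty\le\beta$ for every $x$;
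\item $\|\partial_{ij}f(x)\|_\infty\le\beta$ for almost every $x$;
\item if $k\ge2$, the angle between $\partial_if(x)$ and the span of the other partial derivatives is at least $1/(2\beta(d-k))$ for every $x$.
\end{itemize}
In \cite{AC} the maps are also twice differentiable everywhere. Our theorems hold for that class too, with the same limits and thresholds (Appendix \ref{app:smooth}).

We observe $n$ elements of $\X$, listed in random order.
\begin{itemize}
\item The \emph{null hypothesis} says that they are independent and uniform.
\item The \emph{alternative} says that $n_1$ of them form an unknown configuration $S$ interpolated by one $f\in\cF_\beta$, and that the others are independent and uniform.
\end{itemize}
Let $N_n=N_n(\beta)$ be the largest number of observations interpolated by one member of $\cF_\beta$. The minimax risk, over possibly randomized tests, is
$$\cR_n(n_1,\beta)=\inf_{\rm tests}\Big(\PP_0\{\text{reject}\}+\sup_S\PP_S\{\text{accept}\}\Big).$$

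For planar curves of bounded length and curvature, Arias-Castro, Donoho, Huo and Tovey \cite{ADHT} found that chance alignments have size of order $n^{1/4}$. The main result of \cite{AC} extends this to all dimensions: under the null hypothesis there are $0<A<B<\infty$ with
\begin{equation}\label{eq:old}
\PP\{An^\rho\le N_n\le Bn^\rho\}\to1,\qquad\rho=\frac{k}{k+(d-k)(k+2)}.
\end{equation}
So the test based on $N_n$ succeeds when $n_1>Bn^\rho$. Related results for unoriented points \cite{ADH,AEL} also hold up to constant factors. Sharper results are known for directed paths, where superadditivity applies. These include the limit for increasing subsequences \cite{Ham}, its two large deviation speeds \cite{DZ,Sep}, and the limits of Berger and Torri \cite{BT} for constrained paths through Poisson points.

We close the gap between $A$ and $B$, describe both tails, and show that the testing problem has a sharp threshold among all tests. The three theorems hold outside one countable set $\cB=\cB(k,d)$ of values of $\beta$.

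\begin{theorem}\label{th:limit}
Let $\beta>1$, $\beta\notin\cB$. There is $c_*\in(0,\infty)$ such that, under the null hypothesis, $N_n/n^\rho\to c_*$ almost surely. For $s>c_*$ the limit
$$I(s)=-\lim_{n\to\infty}n^{-\rho}\log\PP\{N_n\ge sn^\rho\}$$
exists, is continuous in $s$, and satisfies $(s-c_*)^2/(2s)\le I(s)\le(s/\rho)\log(s/c_*)$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\beta>1$, $\beta\notin\cB$, and $0<s<c_*$. There are $c,C>0$ such that, under the null hypothesis and for large $n$,
$$e^{-Cn}\le\PP\{N_n\le sn^\rho\}\le e^{-cn}.$$
\end{theorem}

\begin{theorem}\label{th:test}
Let $\beta>1$, $\beta\notin\cB$. There is $\tau\in(0,c_*]$ with the following properties.
\begin{itemize}
\item If $s>\tau$, there is $c>0$ such that $\cR_n(n_1,\beta)\le e^{-cn^\rho}$ for large $n$ and all $n_1\ge sn^\rho$.
\item If $0<s<\tau$, then $\cR_n(n_1,\beta)\to1$ uniformly in $n_1\le sn^\rho$.
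\end{itemize}
\end{theorem}

\noindent{\bf Remark.} The set $\cB$ collects the jumps of countably many monotone functions of $\beta$. We do not know whether it is empty. We neither compute $c_*$ and $\tau$ nor decide whether they are equal.\medskip

The proofs cut a surface into small patches and rebuild an embedded surface with the same patches at another scale. The cut-off and periodic repetition used for this come from homogenization and the blow-up method \cite{DM,FM}. An extra difficulty here is that a limit of embedded surfaces may touch itself. Theorem \ref{th:lower} uses Kesten's idea of many disjoint near-optimal routes \cite{Kes}. Theorem \ref{th:test} uses a finite-size criterion, in the spirit of those for polymers \cite{CV}, and a prior that is unpredictable at all scales, in the spirit of \cite{ACHZ}. It also uses the fact that noise leaves only polynomials of low degree, familiar from \cite{BKS,KWB}.

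Section \ref{sec:pre} gathers preliminary bounds, and Section \ref{sec:local} introduces a local problem. Sections \ref{sec:limit}, \ref{sec:lower} and \ref{sec:test} prove the three theorems. The longer lemmas are proved in the Appendix.

\section{Preliminary Bounds}\label{sec:pre}

Put $m=d-k$ and $Q=k+m(k+2)$, so that $\rho=k/Q<1/2$. For a vector, matrix or tensor, $|\cdot|$ is the largest absolute entry, and norms of functions are built from it. Statements about second derivatives hold almost everywhere. The constants $c,C>0$ may change from line to line and never depend on $n$. A \emph{Poisson sample of mean $n$} consists of a Poisson$(n)$ number of independent uniform elements of $\X$. The null sample can be coupled to lie between Poisson samples of means $e^{-\eps}n$ and $e^{\eps}n$, outside an event of probability exponentially small in $n$.

The values allowed for $Df$ form a compact set $\Omega_\beta$ of matrices of rank $k$. It lies in the interior of $\Omega_{\beta'}$ when $\beta<\beta'$. By Taylor's formula, every $f$ in the $C^1$ closure of $\cF_\beta$ satisfies
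\begin{equation}\label{eq:inj}
|f(x)-f(x')|\ge c|x-x'|\qquad\text{if }|x-x'|\le c.
\end{equation}
Hence the preimage of a set of diameter $r$ is covered by $C$ cubes of side $r$.

\begin{lemma}\label{lem:net}
For $r,\eta\in(0,1]$ there is a set $\cN(r,\eta)\subset\cF_\beta$ of at most $\exp(C_\eta r^{-k})$ maps such that each $f\in\cF_\beta$ has some $f_0\in\cN(r,\eta)$ with $\|f-f_0\|_\infty\le\eta r^2$ and $\|Df-Df_0\|_\infty\le\eta r$. The same holds for any bounded subset of $C^{1,1}$.
\end{lemma}
This is the entropy bound of Kolmogorov and Tikhomirov \cite{KT}, in the form used in \cite{AC}.

Given $\eps,\alpha\in(0,1)$, call two elements of $\X$ \emph{close} if their positions are within $\alpha n^{-1/Q}$. A configuration is \emph{crowded} if one $f\in\cF_\beta$ interpolates at least $\eps n^\rho$ disjoint close pairs of its points.

\begin{lemma}\label{lem:crowd}
Given $\eps$ and $M$, for all small $\alpha$ and all large $n$ the null sample is crowded with probability at most $e^{-Mn^\rho}$.
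\end{lemma}
\begin{proof}
Let $h=n^{-1/Q}$. The \emph{tube} of $f_0\in\cN(h,1)$ is the set of $(z,w)$ such that, for some $x$, $|z-f_0(x)|\le h^2$ and $w$ is within angle $Ch$ of the range of $Df_0(x)$. Everything interpolated by a given $f\in\cF_\beta$ lies in one tube.

Let $x$ range over a cube of side $r\in[h^2,h]$. Then $z$ stays in a box with $k$ sides $Cr$ and $m$ sides $Ch^2$, and $w$ stays in a ball of measure $Ch^{km}$. This part of the tube has measure at most $Cr^kh^{Q-k}$. By \eqref{eq:inj}, two independent observations therefore form a close pair in the tube with probability $p\le Ch^{Q-k}\cdot\alpha^kh^Q$. The probability of $t=\lceil\eps n^\rho\rceil$ disjoint such pairs is at most $(n^2p)^t/t!\le(C\alpha^k/\eps)^t$. There are at most $e^{Cn^\rho}$ tubes, and $C$ does not depend on $\alpha$.
\end{proof}

Suppose $f$ interpolates an uncrowded configuration. Removing a maximal family of disjoint close pairs leaves points whose parameters are $c\alpha n^{-1/Q}$ apart. So the configuration has at most $(2\eps+C\alpha^{-k})n^\rho$ points. With \eqref{eq:old}, this shows that the lower and upper limits $\underline c(\beta)$ and $\overline c(\beta)$ of $\EE N_n/n^\rho$ are positive and finite.

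We use two further known results. First, let $L$ be the size of the largest subsample of an independent sample that has a given property inherited by subsets. Then, by \cite{BLM},
\begin{equation}\label{eq:conc}
\PP\{L\ge t\}\le\exp\Big(-\frac{(t-\EE L)_+^2}{2t}\Big),\qquad
\PP\{L\le t\}\le\exp\Big(-\frac{(\EE L-t)_+^2}{2\EE L}\Big).
\end{equation}
These bounds pass to finite Poisson processes by binomial approximation. Second, consider finitely many measurable families of finite configurations. The probability that a Poisson sample contains pairwise disjoint members of all the families is at most the product of the probabilities that it contains a member of each. This is the BK inequality \cite{vdB}.

\section{A Local Interpolation Problem}\label{sec:local}

A \emph{chart} consists of $x_0\in\R^k$, $z\in\R^d$, a scale $r>0$, and an invertible matrix $E=(P,\nu)$ with $P\in\R^{d\times k}$. The \emph{rescaling} of a map $F$ in this chart is
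$$\phi(v)=r^{-2}\big(F(x_0+rv)-z-rPv\big).$$
A function $\Psi=(\psi,u)$ with values in $\R^k\times\R^m$ \emph{describes} $F$ on $U\subset\R^k$ if
\begin{equation}\label{eq:desc}
F\big(x_0+r\xi-r^2\psi(\xi)\big)=z+E\big(r\xi,r^2u(\xi)\big),\qquad\xi\in U.
\end{equation}
Thus $u$ gives the surface as a graph, and $\psi$ records its parametrization. A \emph{jet} is a triple $(\xi,y,p)\in\R^k\times\R^m\times\R^{m\times k}$, with \emph{base point} $\xi$. At the parameter in \eqref{eq:desc}, $F$ interpolates the image of the jet $(\xi,u(\xi),Du(\xi))$ under the one-to-one map
$$\Phi(\xi,y,p)=\big(z+E(r\xi,r^2y),\ \mathrm{range}(P+r\nu p)\big).$$
The invariant measure on $\mathbb{G}(k,d)$ has a smooth positive density in local coordinates. So the uniform law pulls back under $\Phi$ to a density $r^QJ(E,rp)$, with $J$ continuous and positive, wherever the position lies in the unit cube.

\begin{lemma}\label{lem:splice}
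Let $U$ be a convex body. Suppose $E$ and $E^{-1}$ are bounded, and $\phi$ is bounded in $C^{1,1}$ on a fixed convex neighborhood of $U$. The following hold for small $r$.
\begin{itemize}
\item[(a)] $F$ has a description $\Psi$ on $U$, with $\|E\Psi-\phi\|_{C^1(U)}=O(r)$. At the parameter corresponding to $\xi$, we have $D^2F=ED^2\Psi(\xi)+O(r)$.
\item[(b)] Let $\Psi'$ be bounded in $C^{1,1}(U)$, and let $\chi$ be a fixed smooth function with values in $[0,1]$, supported in the interior of $U$. Then $\Psi+\chi(\Psi'-\Psi)$ describes a $C^{1,1}$ map $F^*$ that equals $F$ outside the patch. Moreover $\|F^*-F\|_{C^1}=O(r)$ and, at corresponding points,
$$D^2F^*=(1-\chi)ED^2\Psi+\chi ED^2\Psi'+O\big(\|\Psi'-\Psi\|_{C^1}+r\big).$$
\end{itemize}
\end{lemma}
\begin{proof}
Equation \eqref{eq:desc} says that $E\Psi(\xi)=\phi(v)$ for $v=\xi-r\psi(\xi)$. So $\xi-v$ is $r$ times the first $k$ coordinates of $E^{-1}\phi(v)$. This change of variables and its inverse are within $O(r)$ of the identity in $C^{1,1}$, and the chain rule gives (a).

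In (b), the new map $\xi\mapsto v$ is again within $O(r)$ of the identity in $C^{1,1}$, hence one-to-one. It agrees with the old one near $\partial U$, so it has the same image. Thus \eqref{eq:desc} defines $F^*$ on the same patch. The chain rule and Leibniz's rule give the estimates.
\end{proof}

Fix $1\le\beta<\beta'\le\beta+1$ and put $\sigma=(\beta'-\beta)/2$. We use parameters
$$\eps,\quad\alpha,\quad\delta,\quad\eta,\quad1/\ell,$$
chosen in this order, each small enough given the previous ones. Let $V=[-\frac12,\frac12]^k$ and $V_j=(1-j\delta)V$.

An \emph{$r$-block} $b$ is a cube $x_b+rV\subset[0,1]^k$. It is a \emph{grid block} if its vertices lie in $r\mathbb{Z}^k$. The \emph{shape} of $F$ on $b$ is the pair $(P,\phi)$, where $P=DF(x_b)$ and $\phi$ is the rescaling on $V$ with $x_0=x_b$ and $z=F(x_b)$. For $F\in\cF_\beta$, shapes lie in the set
$$\Omega_\beta\times\{\phi:\ \phi(0)=0,\ D\phi(0)=0,\ \|D^2\phi\|_\infty\le\beta\},$$
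which is compact for the distance $|P-P'|\vee\|\phi-\phi'\|_{C^1}$. Fix a finite $\eta$-net $\cA$ of this set, and call its elements $a=(P_a,\phi_a)$ \emph{labels}. Each $f\in\cF_\beta$ gives each block the label nearest to its shape, with a fixed rule for ties. Complete $P_a$ to $E_a=(P_a,\nu_a)$ by an orthonormal basis of the normal space, and let
$$\cD_a=\big\{\Psi\in C^{1,1}(V_1):\ \|E_aD^2\Psi\|_\infty\le\beta+\sigma,\ \|E_a\Psi-\phi_a\|_{C^1}\le\sqrt\eta\,\big\}.$$

A finite set of jets is \emph{$a$-admissible} if it consists of jets of $u$, for one $(\psi,u)\in\cD_a$, at points of $V_3$ that are at least $\alpha^2/\ell$ apart. Such a set has at most $T\ell^k$ elements, where $T=C\alpha^{-2k}$. A finite set of jets is \emph{nearly $a$-admissible} if it consists of jets of $u+\tilde u$ at points of $V_2$, where $(\psi,u)\in\cD_a$ and $\|\tilde u\|_{C^{1,1}}\le\eta$. All these jets lie in a fixed box
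$$R=V_2\times[-C,C]^m\times[-C,C]^{m\times k}.$$
Let $\Pi_a$ be a Poisson process of jets with constant intensity $\ell^QJ(E_a,0)$. Let $L_a$ be the size of its largest $a$-admissible subset.

Suppose the shape of $F$ on $b$ is within $3\eta$ of a label $a_b$. We give $b$ the chart with $x_0=x_b$, $z=F(x_b)$ and $E=E_b=(DF(x_b),\nu_{a_b})$. We write $\Phi_b$ for its map $\Phi$, and call $\Phi_b(R)$ the \emph{window} of $b$. For small $\eta$ and $r$, the ratio $J(E_b,rp)/J(E_{a_b},0)$ lies in $[e^{-\eps},e^\eps]$ on $R$. Define
$$r_n=\ell\,(e^{2\eps}n)^{-1/Q},\qquad r_n'=\ell\,(e^{-2\eps}n)^{-1/Q}.$$
These scales have the following properties.
\begin{itemize}
\item At scale $r_n$, a Poisson sample of mean $e^\eps n$ pulls back to a process on $R$ with intensity at most that of $\Pi_{a_b}$. Also $n^\rho\le(\ell/r_n)^k\le e^\eps n^\rho$.
\item At scale $r_n'$, if the window lies in $\X$, a Poisson sample of mean $e^{-\eps}n$ pulls back to a process with intensity at least that of $\Pi_{a_b}$. Also $e^{-\eps}n^\rho\le(\ell/r_n')^k\le n^\rho$.
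\end{itemize}

The next lemma cuts a global configuration into local ones.

\begin{lemma}\label{lem:cut}
Fix $\ell$, let $n$ be large, and let $S$ be uncrowded and interpolated by $f\in\cF_\beta$. There is $f_0\in\cN(r_n,\eta)$ such that, with the labels and charts of $f_0$ on the grid $r_n$-blocks, $S$ contains disjoint sets $\Phi_b(S_b)$, where $S_b$ is $a_b$-admissible and
$$\sum_b\#S_b\ge\#S-3\eps n^\rho.$$
\end{lemma}
\begin{proof}
Take $f_0$ from Lemma \ref{lem:net}. In the chart of $b$, the rescaling of $f$ is within $2\eta$ of $\phi_{a_b}$ in $C^1$, and $|E_b-E_{a_b}|\le\eta$. By Lemma \ref{lem:splice}(a), the description of $f$ on $V_1$ belongs to $\cD_{a_b}$, since $C\eta+O(r_n)\le\sigma\wedge\sqrt\eta$.

Remove a maximal family of disjoint close pairs from $S$, which costs at most $2\eps n^\rho$ points. The remaining parameters are $c\alpha n^{-1/Q}$ apart. By comparing volumes, at most $C\alpha^{-k}(\delta+r_n+1/\ell)n^\rho\le\eps n^\rho$ of them lie outside the cubes $x_b+r_nV_4$. Remove these too. The points left in block $b$ have base points in $V_3$, at mutual distances at least $c\alpha/\ell\ge\alpha^2/\ell$.
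\end{proof}

For the converse we need a surface with room for local changes. A \emph{host} at scale $r$ with margin $\kappa>0$ is a $C^{1,1}$ map $G$ on $[0,1]^k$, together with $r$-blocks $b$ with disjoint interiors and labels $a_b$, such that:
\begin{itemize}
\item $\|D^2G\|_\infty\le\beta+\sigma$, and $|G(x)-G(x')|\ge\kappa|x-x'|$ for all $x,x'$;
\item every $C^{1,1}$ map $F$ with $\|F-G\|_{C^1}\le\kappa$ and $\|D^2F\|_\infty\le\beta'$ belongs to $\cF_{\beta'}$;
\item the shape of $G$ on $b$ is within $3\eta$ of $a_b$.
\end{itemize}

\begin{lemma}\label{lem:glue}
Consider a host whose scale $r$ is small, in a way that depends on $\kappa$ but not on $\ell$. Its windows are disjoint and lie in $(0,1)^d\times\mathbb{G}(k,d)$. If each $S_b$ is nearly $a_b$-admissible, then one member of $\cF_{\beta'}$ interpolates $\bigcup_b\Phi_b(S_b)$.
\end{lemma}
\begin{proof}
A position in the window of $b$ is within $Cr^2$ of $G(x_b+r\xi)$ for some $\xi\in V_2$. For different blocks, such values of $G$ are at least $\kappa\delta r$ apart. They are also at distance at least $\kappa$ from the boundary of the cube, by the second property of a host. This proves the first claim.

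In each block apply Lemma \ref{lem:splice}(b) on $U=V_1$, with $\chi=1$ near $V_2$, and with $\Psi'=(\psi,u+\tilde u)$ the function that produces $S_b$. It is within $O(\sqrt\eta+r)$ of the description of $G$ in $C^1$. The changes take place in the interiors of the blocks, so they combine into one map $F$, which interpolates all the points. We have $\|F-G\|_{C^1}=O(r)\le\kappa$ and $\|D^2F\|_\infty\le\beta+\sigma+C_\delta(\sqrt\eta+r)\le\beta'$.
\end{proof}

For $f\in\cF_\beta$, let $\mu_{f,r}(a)$ be $r^k$ times the number of grid $r$-blocks with label $a$. Let $\cM$ be the set of limits of sequences $\mu_{f_j,r_j}$ with $f_j\in\cF_\beta$ and $r_j\to0$. It is compact and nonempty, and the distance from $\mu_{f,r}$ to $\cM$ tends to $0$ with $r$, uniformly in $f$. The main geometric fact is that label frequencies seen along some sequence of scales can be reproduced at every small scale.

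\begin{lemma}\label{lem:host}
For each $\gamma>0$ there are $\kappa,r_0>0$ such that, for all $\mu\in\cM$ and $r\le r_0$, some host at scale $r$ with margin $\kappa$ has at least $(\mu(a)-\gamma)r^{-k}$ blocks of each label $a$. Its shapes are within $2\eta$ of their labels.
\end{lemma}
The proof is in Appendix \ref{app:host}. The parameter $\ell$ plays no role in this lemma.

\section{Proof of Theorem \ref{th:limit}}\label{sec:limit}

Let $\Lo_\beta(s)$ and $\Up_\beta(s)$ be the lower and upper limits of $n^{-\rho}\log\PP\{N_n(\beta)\ge sn^\rho\}$. We take $\cB$ to be the set of $\beta>1$ at which one of the following nondecreasing functions of $\beta$ is discontinuous: $\Lo_\beta(s)$ for rational $s>0$, the function $\underline c(\beta)$, and the function $\tau(\beta)$ of Section \ref{sec:test}. Write
$$H(a,t)=-\log\PP\{L_a\ge t\},\qquad s_\eps=e^{-2\eps}(s-6\eps).$$

\begin{lemma}\label{lem:transfer}
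Suppose $\Up_\beta(s)=-I>-\infty$. For each small $\eps$, the other parameters can be fixed so that the following holds for all large $n$. There are a host as in Lemma \ref{lem:host}, at scale $r_n'$ and with margin independent of $n$, and integers $t_b\ge0$ such that
$$s_\eps n^\rho\le\sum_bt_b\le sn^\rho,\qquad\sum_bH(a_b,t_b)\le(I+2\eps)n^\rho.$$
\end{lemma}
\begin{proof}
Choose $\alpha$ by Lemma \ref{lem:crowd} with $M=I+1$. Embed the sample in a Poisson sample of mean $e^\eps n$. Apply Lemma \ref{lem:cut} to $\lceil sn^\rho\rceil$ interpolated points, and then the BK inequality. This gives
$$\PP\{N_n(\beta)\ge sn^\rho\}\le2e^{-(I+1)n^\rho}+\sum_{f_0,(t_b)}\exp\Big(-\sum_bH(a_b,t_b)\Big).$$
The sum is over $f_0\in\cN(r_n,\eta)$ and integers $0\le t_b\le T\ell^k$ with $(s-3\eps)n^\rho\le\sum t_b\le sn^\rho+1$. The logarithm of the number of terms is at most $(C_\eta+\log(1+T\ell^k))r_n^{-k}$, which is below $\eps n^\rho$ if $\ell$ is large. So, for infinitely many $n$, some term has $\sum_bH(a_b,t_b)\le(I+2\eps)n^\rho$.

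For these terms, pass to a subsequence on which $r_n^k\#\{b:(a_b,t_b)=(a,t)\}$ converges to some $\mu(a,t)$, for each of the finitely many pairs $(a,t)$. The first marginal of $\mu$ belongs to $\cM$. With the convention $0\cdot\infty=0$,
$$e^{-\eps}(s-3\eps)\ell^k\le\sum_{a,t}\mu(a,t)\,t\le s\ell^k,\qquad\sum_{a,t}\mu(a,t)H(a,t)\le(I+2\eps)\ell^k.$$
Now let $n$ be any large integer. Take a host for this marginal at scale $r=r_n'$. Assign the value $t$ to $\lfloor(\mu(a,t)-\gamma)_+r^{-k}\rfloor$ blocks of label $a$, and $0$ to the blocks left over. For small $\gamma$ the stated bounds hold.
\end{proof}

A Poisson sample of mean $e^{-\eps}n$ contains independent copies of the processes $\Phi_b(\Pi_{a_b}\cap R)$ in the windows of this host. With probability at least $e^{-(I+2\eps)n^\rho}$, each copy contains the image of an admissible set of size $t_b$. By Lemma \ref{lem:glue}, $\Lo_{\beta'}(s_\eps)\ge-I-2\eps$. Letting $\eps\to0$, we obtain
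\begin{equation}\label{eq:compare}
\Up_\beta(s)\le\Lo_{\beta'}(s')\qquad\text{for }\beta<\beta'\text{ and }0<s'<s.
\end{equation}

Next we show that $\Lo_\beta$ is continuous. Let $s_1<s_2$, $n'=\lceil(s_2/s_1)^{1/\rho}n\rceil$ and $t=\lceil s_2n^\rho\rceil$. A random subsample of size $n$ from $n'$ observations contains $t$ given ones with probability at least $((n-t)/n')^t$. Therefore
\begin{equation}\label{eq:thin}
\Lo_\beta(s_1)\ge\Lo_\beta(s_2)\ge\frac{s_2}{s_1}\Lo_\beta(s_1)-\frac{s_2}{\rho}\log\frac{s_2}{s_1}.
\end{equation}
By \eqref{eq:old}, $\Lo_\beta$ vanishes near $0$. So it is finite and continuous on $(0,\infty)$.

Let $\beta>1$ with $\beta\notin\cB$. As $\beta'\to\beta$, we have $\Lo_{\beta'}(s)\to\Lo_\beta(s)$ for rational $s$, and then for all $s$ by monotonicity and continuity in $s$. Thus \eqref{eq:compare} gives $\Up_\beta=\Lo_\beta$, and $I=-\Lo_\beta$ exists.

If $s<\overline c(\beta)$, the second bound in \eqref{eq:conc} gives $\Up_\beta(s)=0$. The first bound gives $-\Lo_\beta(s)\ge(s-\underline c(\beta))_+^2/(2s)$ for all $s$. Hence $\underline c(\beta)=\overline c(\beta)$, and we call this value $c_*$. Almost sure convergence follows from \eqref{eq:conc} and the Borel--Cantelli lemma. We have just seen the lower bound on $I$, and the upper bound is \eqref{eq:thin} with $s_1\uparrow c_*$.

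\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

Since $\underline c$ is continuous outside $\cB$, the upper bound follows if we prove that
\begin{equation}\label{eq:lowtail}
\PP\{N_n(\beta')\le s'n^\rho\}\le e^{-cn}\qquad\text{for }\beta<\beta',\ s'<\underline c(\beta)\text{ and large }n.
\end{equation}
Choose $s\in(s',\underline c(\beta))$. Apply Lemma \ref{lem:transfer} with $I=0$, and let $G$ be the host, at scale $r=r_n'$. By \eqref{eq:conc} and the Cauchy--Schwarz inequality,
$$\sum_b\EE L_{a_b}\ge\sum_bt_b-\sum_b\sqrt{2t_bH(a_b,t_b)}\ge\big(s_\eps-2\sqrt{s\eps}\big)n^\rho\ge(s'+2\eps)n^\rho,$$
provided $\eps$ is small.

We produce many copies of this host with disjoint windows. Let $A:\R^k\to\R^d$ be an affine map whose coefficients are independent and uniform in a small fixed interval around $0$. Then $G+A$ is a host with the same blocks and labels, and with half the margin.

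Suppose the window of $b$ for $G+A$ meets a given window of another such host. Then the range of $D(G+A)(x_b)$ is within $Cr$ of a given plane. This constrains the linear part of $A$ and has probability at most $Cr^{km}$. In addition, $(G+A)(x_b)$ lies in a given box with $k$ sides $Cr$ along that plane and $m$ sides $Cr^2$. Given the linear part, this has probability at most $Cr^{k+2m}$. So the two windows meet with probability at most $Cr^Q$.

Draw $M=\lfloor\zeta r^{k-Q}\rfloor$ independent maps $A$, where $\zeta>0$ is small. Each window meets a window of another host with probability at most $C\zeta$. Hence there is an outcome in which at least $M/2$ hosts each have at most $2C\zeta r^{-k}$ such windows. Keep these hosts and delete those windows. For small $\zeta$, each host still has $\sum_b\EE L_{a_b}\ge(s'+\eps)n^\rho$.

All remaining windows are disjoint, so a Poisson sample of mean $e^{-\eps}n$ provides independent copies of the variables $L_{a_b}\le T\ell^k$. By Hoeffding's inequality, their sum over one host is at most $s'n^\rho$ with probability at most $\exp(-cr^{-k})$. This happens for all the hosts with probability at most $\exp(-cMr^{-k}/2)$. Since $Mr^{-k}$ has order $n$, Lemma \ref{lem:glue} gives \eqref{eq:lowtail}.\medskip

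For the lower bound, let $1/\gamma$ be a large integer. Condition on all positions lying in $[0,\gamma]^d$, an event of probability $\gamma^{dn}$. The preimage of this cube under any $f\in\cF_\beta$ is covered by $C$ grid $\gamma$-blocks. Put $h=(\gamma^d/n)^{1/Q}$. On one such block, discretize the affine part of $f$ and apply Lemma \ref{lem:net} to the rescaled remainder. This gives a net of accuracy $h^2$ for values and $h$ for derivatives, with at most $h^{-C}\exp(C(\gamma/h)^k)$ elements.

As in Lemma \ref{lem:crowd}, the tube of each element has conditional probability at most $C\gamma^{k-d}h^{Q-k}=C(\gamma/h)^k/n$. The bound $\PP\{\mathrm{Bin}(n,p)\ge t\}\le(enp/t)^t$ and a union bound show that, with conditional probability tending to one,
$$N_n\le C(\gamma/h)^k=C\gamma^{k(1-d/Q)}n^\rho.$$
Here $C$ does not depend on $\gamma$. As $d<Q$, the right side is below $sn^\rho$ for small $\gamma$.

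\section{Proof of Theorem \ref{th:test}}\label{sec:test}

Let $\tau(\beta)$ be the infimum of the $s>0$ for which the first conclusion of the theorem holds. It is nondecreasing in $\beta$. By \eqref{eq:conc}, the test that rejects when $N_n\ge sn^\rho$ shows that $\tau(\beta)\le\overline c(\beta)$. For $\beta<\beta'$ we shall prove that
\begin{equation}\label{eq:hide}
\cR_n(n_1,\beta')\to1\quad\text{uniformly in }n_1\le s'n^\rho
\end{equation}
holds for every positive $s'<\tau(\beta)$, and that it always holds for some $s'>0$. The theorem follows, since $\tau$ is continuous outside $\cB$.

We write $\KL$ and $\TV$ for the Kullback--Leibler divergence and the total variation distance between the laws of two processes. In a superposition $\Pi_a+S$ the two terms are independent. A function of a configuration is \emph{increasing} if adding points cannot decrease it. The first lemma says that $t$ points can either be hidden at bounded cost or be exposed by a local score.

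\begin{lemma}\label{lem:dual}
For each label $a$, integer $t\ge0$ and $K>0$, at least one of the following holds.
\begin{itemize}
\item[(i)] Some random $a$-admissible set $S$ of size $t$ has $\KL(\Pi_a+S\,\|\,\Pi_a)\le K$.
\item[(ii)] Some bounded increasing function $\Gamma\ge0$ of the configuration in $R$ has $\EE e^{\Gamma(\Pi_a)}\le2$, and $\EE\Gamma(\Pi_a+S)\ge K$ for every $a$-admissible $S$ of size at least $t$.
\end{itemize}
\end{lemma}

The next two lemmas turn a bounded divergence into a vanishing distance. For a random finite set $S$, let $\varrho_j$ be the density of its $j$th factorial moment measure, which counts the expected number of ordered $j$-tuples of distinct points. Densities and $L^2$ norms refer to the $j$th power of the intensity measure of $\Pi_a$.

\begin{lemma}\label{lem:shake}
There is $C_1$, independent of $\ell$, with the following property for large $\ell$. For each random $a$-admissible set $S_0$ of size $t$, there is a random nearly $a$-admissible set $S$ of size $t$ with $\KL(\Pi_a+S\,\|\,\Pi_a)\le\KL(\Pi_a+S_0\,\|\,\Pi_a)$, whose densities $\varrho_j$ exist and satisfy
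\begin{equation}\label{eq:moments}
\|\varrho_j\|_2^2\le C_1^j\,j!/\ell,\qquad j\ge1.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:noise}
Fix $\theta\in(0,1)$ and $K$. For each $\ell$ let $S$ satisfy \eqref{eq:moments}, and form $S^\theta$ by keeping each point independently with probability $\theta$. If $\theta^2C_1<1$, or if $\KL(\Pi_a+S\,\|\,\Pi_a)\le K$, then $\TV(\Pi_a+S^\theta,\Pi_a)\to0$ as $\ell\to\infty$.
\end{lemma}
These three lemmas are proved in Appendices \ref{app:dual}, \ref{app:shake} and \ref{app:noise}.\medskip

Fix $0<s'<s<\tau(\beta)$, and take $\eps$ so small that $e^{-2\eps}s_\eps>s'$. Choose $\alpha$ by Lemma \ref{lem:crowd} with $M=1$, and then choose $\delta$ and $\eta$. For $f_0\in\cF_\beta$, the positions in the window of a grid $r$-block $b$ are within $Cr$ of $f_0(x_b)$. By \eqref{eq:inj}, each window meets boundedly many others. So the blocks split into $D_0$ classes, each with disjoint windows, where $D_0$ depends only on $k,d,\beta$. Set
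$$K_0=D_0(C_\eta+2),\qquad K=1+4TK_0/\eps.$$
These numbers do not depend on $\ell$. Let $t_a\le T\ell^k$ be the largest $t$ for which Lemma \ref{lem:dual}(i) holds, and let $\Gamma_a$ be a score as in (ii) for $t_a+1$. We claim that, for every large $\ell$,
\begin{equation}\label{eq:claim}
\max_{\mu\in\cM}\sum_a\mu(a)t_a>e^{-\eps}(s-5\eps)\ell^k.
\end{equation}

Suppose this fails for one large $\ell$. We build a test for all large $n$, at scale $r=r_n$. For $f_0\in\cN(r,\eta)$ and each grid block $b$, pull back the observations in the window to $R$, and add independent auxiliary Poisson points. Choose their intensity so that the result $\omega_b$ would have the law of $\Pi_{a_b}\cap R$ if the data were a Poisson sample of mean $n+n^{3/4}$. Reject if the data are crowded, or if
$$U(f_0)=\sum_b\Gamma_{a_b}(\omega_b)\ge K_0r^{-k}\qquad\text{for some }f_0.$$

Under the null hypothesis, the data lie in such a Poisson sample except with probability $e^{-c\sqrt n}$. For that sample, H\"older's inequality over the $D_0$ classes gives $\EE\exp(U(f_0)/D_0)\le\exp(r^{-k})$. The scores are increasing, so Markov's inequality and Lemma \ref{lem:net} bound the type I error by
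$$e^{-n^\rho}+e^{-c\sqrt n}+\exp(-r^{-k}).$$

Now plant a configuration $S$ of size $n_1\ge sn^\rho$. If $S$ is crowded, the test rejects. Otherwise $n_1=O(n^\rho)$, and Lemma \ref{lem:cut} gives $f_0$ and sets $S_b$ of total size at least $(s-3\eps)n^\rho$. The failure of \eqref{eq:claim} gives $\sum_bt_{a_b}\le(s-4\eps)n^\rho$ for large $n$. Hence $\#S_b>t_{a_b}$ for at least $\eps n^\rho/(T\ell^k)\ge\eps r^{-k}/(2T)$ blocks.

Except with probability $e^{-c\sqrt n}$, the uniform observations contain a Poisson sample of mean $n-n^{3/4}$. In each of these blocks, keep only the points of this sample, the auxiliary points, and $S_b$. This can only lower the score. As $\ell$ is fixed, the result is within $o(1)$ of $(\Pi_{a_b}\cap R)+S_b$ in total variation, so its score has mean at least $K-1$. The sum of these scores thus has mean at least $2K_0r^{-k}$. By Hoeffding's inequality within each class, it is below $K_0r^{-k}$ with probability at most $D_0\exp(-cr^{-k})$.

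Both errors are therefore at most $e^{-cn^\rho}$, uniformly in $S$. This contradicts $s<\tau(\beta)$ and proves \eqref{eq:claim}.\medskip

We now use \eqref{eq:claim} with a fixed number of blocks and with $\ell\to\infty$. Put $\gamma=\eps/(2T\#\cA)$, and fix $r$ small enough for Lemmas \ref{lem:host} and \ref{lem:glue}. Given $n$, define $\ell$ by $r_n'=r$. A host for the maximizer in \eqref{eq:claim} has $\sum_bt_{a_b}\ge s_\eps n^\rho$.

Independently in each block, draw a set of size $t_{a_b}$ from Lemma \ref{lem:dual}(i), modify it by Lemma \ref{lem:shake}, and map it into the window. By Lemma \ref{lem:glue}, the union $S$ is interpolated by a member of $\cF_{\beta'}$. Let $\theta=e^{-\eps}$, and let $\Pi$ be a Poisson sample of mean $e^{-\eps}n$. This sample is the superposition of the processes $\Phi_b(\Pi_{a_b}\cap R)$ and an independent remainder. There are at most $r^{-k}$ blocks, so Lemma \ref{lem:noise} gives $\TV(\Pi+S^\theta,\Pi)\to0$. Also $\#S^\theta\ge s'n^\rho$ with probability tending to one.

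It remains to fix the sizes. Given $n_1\le s'n^\rho$, choose $S'\subset S$ of size $n_1$, inside $S^\theta$ whenever possible. The law of $S$ has a density, so the law of $S'$ has one. By the Mecke formula, the likelihood ratio of $\Pi+S'$ to $\Pi$ is the sum of this density over ordered $n_1$-tuples of distinct points, an increasing function. The total variation distance is thus attained on an increasing event, and
$$\TV(\Pi+S',\Pi)\le\TV(\Pi+S^\theta,\Pi)+\PP\{\#S^\theta<s'n^\rho\}\to0.$$
Finally, add independent uniform points to either process until it has $n$ points. This is possible with probability tending to one. It turns $\Pi$ into the null sample, and $\Pi+S'$ into a mixture of alternatives. This proves \eqref{eq:hide} for $s'<\tau(\beta)$.

To see that \eqref{eq:hide} always holds for some $s'>0$, use one block of a fixed host, with label $a$. The function $E_a^{-1}\phi_a\in\cD_a$ and a grid of mesh $1/\ell$ in $V_3$ give an admissible set of at least $c\ell^k$ points. Apply Lemma \ref{lem:shake}, then Lemma \ref{lem:noise} with $\theta^2C_1<1$, and fix the sizes as above. Since $\ell^k$ has order $n^\rho$, the proof is complete.

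\appendix

\section{Proof of Lemma \ref{lem:host}}\label{app:host}

By compactness of $\cM$, after halving $\gamma$, it suffices to treat one $\mu=\lim\mu_{f_j,r_j}$. We may assume that $f_j\to f$ in $C^1$. The limit need not be one-to-one, so we first replace it.

\begin{lemma}\label{lem:embed}
For each $\zeta>0$ there is a one-to-one $C^{1,1}$ map $g:[0,1]^k\to(0,1)^d$ with $\|g-f\|_{C^1}\le\zeta$ and $\|D^2g\|_\infty\le\beta+\zeta$, and with the following property. There are finitely many cubes $\Delta_i\subset[0,1]^k$ with disjoint interiors, sides $h_i\le\zeta$ and total volume at least $1-\zeta$, and quadratic maps $q_i$ with $|D^2q_i|\le\beta$, such that on $\Delta_i$
$$|f-q_i|\le\zeta h_i^2,\qquad|Df-Dq_i|\le\zeta h_i,\qquad|D^2g-D^2q_i|\le\zeta.$$
\end{lemma}
This is proved in Appendix \ref{app:embed}. Choose $\theta$ small, and then $\zeta$ much smaller. By rescaling one fixed function, obtain cut-offs $\chi_i$ with values in $[0,1]$, supported in the interior of $\Delta_i$ and equal to $1$ on the concentric cube $\Delta_i'$ of side $(1-\theta)h_i$. Fix $j$ so large that
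$$\|f_j-f\|_{C^1}\le\zeta\min_ih_i^2,\qquad r_j\le\theta\min_ih_i,\qquad|\mu_{f_j,r_j}-\mu|\le\theta.$$

Given a small $r$, put $\lambda=r/r_j$. Pack $\lfloor1/\lambda\rfloor^k$ cubes of side $\lambda h_i$ into $\Delta_i$. Each is the image of $\Delta_i$ under a map $\iota(x)=\lambda x+\text{const}$. On it define
$$G(\iota x)=g(\iota x)+\lambda^2\chi_i(x)\big(f_j(x)-q_i(x)\big),$$
and let $G=g$ elsewhere. Then $G$ is $C^{1,1}$, and
\begin{equation}\label{eq:copy}
D^2G(\iota x)=(1-\chi_i(x))D^2q_i+\chi_i(x)D^2f_j(x)+O_\theta(\zeta).
\end{equation}
So $\|D^2G\|_\infty\le\beta+\sigma$.

The map $g$ is a one-to-one immersion of a compact cube, hence bi-Lipschitz. It takes values in the open cube, and $Dg$ takes values in the interior of $\Omega_{\beta'}$. These properties hold uniformly on a $C^1$ neighborhood of $g$. Since $G\to g$ in $C^1$ as $r\to0$, we obtain a margin $\kappa$ independent of $r$.

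As blocks, take the images under the maps $\iota$ of the grid $r_j$-blocks contained in the cubes $\Delta_i'$, with the labels given by $f_j$. By \eqref{eq:copy}, the rescalings of $G$ and $f_j$ on corresponding blocks differ by $O_\theta(\zeta)$ in $C^1$. Their derivatives at the centers differ by $O(\zeta)+O_\theta(\lambda)$, because both centers lie in $\Delta_i$ and $h_i\le\zeta$. So the shapes of $G$ are within $2\eta$ of the labels. The number of blocks with label $a$ is at least
$$\lfloor1/\lambda\rfloor^kr_j^{-k}\big(\mu(a)-C\theta-\zeta\big)_+,$$
which is at least $(\mu(a)-\gamma)r^{-k}$ for small $r$. \qed

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

We show that sheets of $f$ which meet almost always agree to second order. We then press the corresponding sheets of $f_j$ towards their common quadratic, without letting them touch.

By \eqref{eq:inj}, the fibers of $f$ are finite. Call a value $z$ \emph{regular} if its preimages are interior points at which $Df$ is differentiable, and if the sheets through $z$ have the same tangent plane and the same second order expansion as graphs over it. We first check that $f(x)$ is regular for almost every $x$.

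Divide $[0,1]^k$ into finitely many closed cubes on which $f$ is bi-Lipschitz. Let $Z$ consist of their boundaries, the points where $Df$ is not differentiable, and, for each pair $A,A'$ of these cubes, the points of $A\cap f^{-1}(f(A'))$ that are not density points of that set. By the theorems of Rademacher and Lebesgue, $Z$ is null. So is $f^{-1}(f(Z))$, by the bi-Lipschitz property.

Let $z=f(x)=f(x')\notin f(Z)$, with $x\in A$ and $x'\in A'$. Near $z$, write $f(A')$ as a graph $y=u(\xi)$ over its tangent plane. The function $y-u(\xi)$, composed with $f$, has a second order expansion at $x$. It vanishes on a set of density one at $x$, so the expansion is zero. Hence $z$ is regular.

Fix a small $\theta>0$ and a regular value $z$, with preimages $x_i$ and tangent plane $w$. Let $P_i=Df(x_i)$, let $\nu$ be an orthonormal basis of $w^\perp$, and let $q_i$ be the second order Taylor polynomial of $f$ at $x_i$. Use the charts given by $x_i$, $z$, $r$ and $E_i=(P_i,\nu)$, on the sets $U_i=\{\|P_i\xi\|_2\le2\}$. Below, $o(1)$ refers to $r\to0$, with $j$ large enough depending on $r$. By Lemma \ref{lem:splice}(a), $f_j$ has descriptions $\Psi_i$ with
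$$\|\Psi_i-\Psi_i'\|_{C^1}=o(1),\qquad\text{where }\Psi_i'(\xi)=\tfrac12E_i^{-1}D^2q_i[\xi,\xi].$$
Let $B$ be the closed Euclidean ball of center $z$ and radius $r$. The parameter domains of these patches are disjoint, and by \eqref{eq:inj} and compactness they cover $f_j^{-1}(B)$.

Take a smooth $\chi:w\to[0,1-\theta]$, equal to $1-\theta$ on the ball of radius $1-2\theta$ and vanishing outside the ball of radius $1-\theta$. Apply Lemma \ref{lem:splice}(b) to each patch, with $\Psi_i'$ and the cut-off $\chi(P_i\xi)$. The part of the surface that changes lies in $B$ both before and after, since its heights above $z+w$ are $O(r^2)$.

Because $z$ is regular, the functions $\Psi_i'$ all prescribe the same height above a given point $z+re$, where $e\in w$. So the difference between the heights of any two sheets there is multiplied by $1-\chi(e)\ge\theta$. It was nonzero, since $f_j$ is one-to-one. The modified map is therefore one-to-one.

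The modified map is within $o(1)$ of $f$ in $C^1$, and its second derivative is bounded by $\beta+o(1)$. On the ellipsoid $\{\|P_i(x-x_i)\|_2\le(1-3\theta)r\}$ its second derivative is $D^2q_i+O(\theta)+o(1)$. These ellipsoids lie in $f^{-1}(B)$, which lies in the union of the similar ellipsoids of radius $r+Cr^2$. So cubes of side $\theta r$ packed inside them cover all but a fraction $O(\theta)$ of $f^{-1}(B)$. On these cubes, $f-q_i=o(r^2)$ and $Df-Dq_i=o(r)$.

Apply the Vitali--Besicovitch covering theorem \cite{EG} to the image of Lebesgue measure under $f$. It gives finitely many disjoint balls $B$, with regular centers and radii as small as required above, whose preimages have total volume at least $1-\theta$. Take $j$ large enough for all of them, and modify $f_j$ in each. Every modification stays in its own ball, so the result is one-to-one. We may assume it is uniformly within $\theta/4$ of $f$. Contract it by the factor $1-\theta$ towards the center of $[0,1]^d$, and call the result $g$. For $\theta$ small compared with $\zeta$, all the requirements hold. \qed

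\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

If there is no admissible set of size $t$, then (ii) holds with $\Gamma=0$. Otherwise, divide $R$ into finitely many congruent cells, each with Poisson mean $\lambda$. Let $Y$ be the finite set of vectors of cell counts of admissible sets of size $t$. Let $p_0$ be the law of the counts of $\Pi_a$, and $p_y$ its shift by $y\in Y$. The ratio
$$\frac{p_y(\omega)}{p_0(\omega)}=\prod_i\frac{\omega_i(\omega_i-1)\cdots(\omega_i-y_i+1)}{\lambda^{y_i}}$$
is increasing in the counts $\omega_i$, and $\KL(p_y\|p_0)$ is finite.

Let $p$ minimize $\KL(p\|p_0)$ over mixtures of the $p_y$. Csisz\'ar's projection inequality \cite[Theorem 2.2]{Cs} states that $\KL(p_y\|p_0)\ge\KL(p_y\|p)+\KL(p\|p_0)$. Equivalently,
$$\EE_{p_y}\log(p/p_0)\ge\KL(p\|p_0)\qquad\text{for all }y\in Y.$$
If $\KL(p\|p_0)>K$ for some partition, then $\Gamma=M\wedge\log^+(p/p_0)$ satisfies (ii) for large $M$.

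Otherwise the minimum is at most $K$ along partitions of mesh tending to zero. Choosing an admissible representative for each $y$ turns each minimizing mixture into a law on admissible $t$-tuples. These tuples form a compact set, since $\cD_a$ is compact in $C^1$. So a subsequence of the laws converges weakly, to the law of some $S$.

Resample each planted point uniformly in its cell. This does not change the weak limit. After resampling, the cell counts are sufficient, so the divergence of the superposition from $\Pi_a$ equals $\KL(p\|p_0)\le K$. Lower semicontinuity of the divergence under weak convergence gives (i). \qed

\section{Proof of Lemma \ref{lem:shake}}\label{app:shake}

Change units by $(\xi,y,p)\mapsto(\ell\xi,\ell^2y,\ell p)$. Second derivatives are unchanged, and $\Pi_a$ now has intensity $J(E_a,0)$. The base points of $S_0$ lie in $\ell V_3$ and are at least $\alpha^2$ apart. Constants in this proof may depend on all the parameters except $\ell$. We perturb $S_0$ in two steps, with a small amplitude $\zeta<\alpha^2/4$.

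First, move each jet independently by
$$(\xi,y,p)\mapsto(\xi+e_1,\ y+pe_1+e_2,\ p+e_3),$$
where the entries of $e_1,e_2,e_3$ are independent and uniform in $[-\zeta,\zeta]$. If $u$ produces $S_0$, each new jet is within $O(\zeta)$ of the jet of $u$ at its base point. The new base points are at least $\alpha^2/2$ apart. Adding disjoint bumps to $u$, of $C^{1,1}$ norm $O(\zeta)$, gives a function with the new jets.

Second, apply to all jets the shear $(\xi,y,p)\mapsto(\xi,y+Y(\xi),p+DY(\xi))$, where
$$Y(\xi)=\zeta\sum_{i:\ \alpha^2/8\le2^i\le\ell}2^{-i/(m(k+1))}\,4^i\sum_{z\in\mathbb{Z}^k}(\chi A_{i,z})(2^{-i}\xi-z).$$
Here $\chi$ is smooth, equal to $1$ near $V$ and supported in $2V$. The $A_{i,z}:\R^k\to\R^m$ are affine maps with independent coefficients uniform in $[-1,1]$. Summing over the scales gives $\|D^jY\|_\infty=O(\zeta\ell^{2-j})$ for $j=0,1,2$. So, for a small fixed $\zeta$ and large $\ell$, the resulting set $S$ is nearly admissible in the original units.

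Both steps use maps that preserve Lebesgue measure. Applied to all points, they send the law of $\Pi_a$ to itself, and the law of $\Pi_a+S_0$ to that of $\Pi_a+S$. Hence the divergence does not increase.

For base points $\xi_1,\dots,\xi_j$, put $d_1=\ell$ and $d_l=\min_{l'<l}|\xi_l-\xi_{l'}|$. Condition on $S_0$ and the first step, and consider $j$ distinct points. For each $l$, choose $i$ with $d_l/4<2^i\le d_l/2$, and $z$ with $2^{-i}\xi_l-z\in V$. The term $(i,z)$ of $Y$ vanishes near the earlier base points. Its contribution to $(Y(\xi_l),DY(\xi_l))$ is uniform on a set of volume
$$c\,2^{i(m(k+2)-1)}\ge c\,d_l^{k+1}.$$
So, given the earlier jets, the value and slope of the $l$th jet have density at most $Cd_l^{-k-1}$.

A given base point can come from at most one point of $S_0$, and it does so with bounded density, independently for different points. Therefore $\varrho_j\le C^j\prod_ld_l^{-k-1}$. Integrating this bound against $\varrho_j$ gives
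$$\|\varrho_j\|_2^2\le C^j\,\EE\sum_{\xi_1,\dots,\xi_j}\prod_{l=1}^jd_l^{-k-1},$$
where the sum is over distinct base points of $S$. Since these are separated, $\sum_{\xi'\ne\xi}|\xi'-\xi|^{-k-1}\le C$ for each of them. So the sum over $\xi_l$ contributes at most $C(l-1)$ when $l\ge2$. The sum over $\xi_1$ contributes at most $T\ell^k\cdot\ell^{-k-1}$. This proves \eqref{eq:moments}. \qed

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Write $\Pi=\Pi_a$, and let $F$ be the indicator of an event. Put $F_\theta(\omega)=\EE F(\omega^\theta+\Pi')$, where $\Pi'$ is an independent Poisson process with $1-\theta$ times the intensity of $\Pi$. We must bound, uniformly in $F$,
$$\Delta=\EE F(\Pi+S^\theta)-\EE F(\Pi)=\EE F_\theta(\Pi+S)-\EE F_\theta(\Pi).$$

Let $\nabla_xF(\omega)=F(\omega+x)-F(\omega)$, and let $\nabla^j$ denote the iterated differences. For any function $F$, Newton's formula reads
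\begin{equation}\label{eq:newton}
F(\Pi+S)-F(\Pi)=\sum_{\emptyset\ne B\subset S}\nabla_B^{\#B}F(\Pi).
\end{equation}
We use the following facts on the Poisson chaos expansion \cite{Last}. There is an orthogonal decomposition $F=\sum_{i\ge0}F^{(i)}$ in $L^2$, and $F_\theta=\sum_i\theta^iF^{(i)}$ (Mehler's formula). For fixed $j$, the functions $\nabla^jF^{(i)}$ are orthogonal. They vanish for $i<j$, are deterministic for $i=j$, and are centered for $i>j$. For $i\ge j$,
$$\int\EE\big(\nabla^jF^{(i)}\big)^2=\frac{i!}{(i-j)!}\,\EE\big(F^{(i)}\big)^2.$$
Null sets cause no difficulty, since $S$ is independent of $\Pi$ and has the densities $\varrho_j$.

Suppose first that $\theta^2C_1<1$. These facts give $\|\EE\nabla^jF_\theta\|_2\le\theta^j\sqrt{j!}$. By \eqref{eq:newton} and \eqref{eq:moments},
$$|\Delta|\le\sum_{j\ge1}\frac{\|\EE\nabla^jF_\theta\|_2\,\|\varrho_j\|_2}{j!}\le\ell^{-1/2}\sum_{j\ge1}(\theta^2C_1)^{j/2}\to0.$$

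Suppose instead that the divergence is at most $K$. Fix $q\ge1$, and let $F_{\theta,q}=\sum_{i\le q}\theta^iF^{(i)}$. Then $\int\EE(\nabla^jF_{\theta,q})^2\le q^j$, and the differences of order above $q$ vanish. By \eqref{eq:newton}, independence and the Cauchy--Schwarz inequality,
$$\EE\big|F_{\theta,q}(\Pi+S)-F_{\theta,q}(\Pi)\big|\le\sum_{j=1}^q\frac{q^{j/2}\|\varrho_j\|_2}{j!}\le C_q\ell^{-1/2}.$$
By Chebyshev's inequality, the event $\{|F_\theta-F_{\theta,q}|>\theta^{q/2}\}$ has probability at most $\theta^q$ under $\Pi$. By the data processing inequality, it has probability at most $(K+\log2)/(q\log(1/\theta))$ under $\Pi+S$. Since $0\le F_\theta\le1$,
$$|\Delta|\le C_q\ell^{-1/2}+2\theta^{q/2}+\theta^q+\frac{K+\log2}{q\log(1/\theta)}.$$
Let $\ell\to\infty$, and then $q\to\infty$. \qed

\section{Twice Differentiable Maps}\label{app:smooth}

Let $\beta_0<\beta$, and suppose $f\in\cF_{\beta_0}$ interpolates a finite set whose positions lie in the open cube. Compose $f$ with a slight contraction of its domain, and mollify. This gives smooth maps into $[0,1]^d$ that converge to $f$ in $C^1$, with second derivatives bounded by $\beta_0$. Restore the values and derivatives at the interpolation parameters by adding affine functions times fixed disjoint bumps, supported where $f$ stays away from the boundary of the cube. These corrections tend to zero in $C^2$. One-to-one immersions form a $C^1$ open set, so some smooth member of $\cF_\beta$ interpolates the same set.

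It follows that the statistic of \cite{AC} lies almost surely between $N_n(\beta_0)$ and $N_n(\beta)$, for every $\beta_0<\beta$. Likewise, its alternative is contained in ours, and it contains the configurations used to prove \eqref{eq:hide} for any smaller bound. Outside $\cB$, the functions $\Lo_\beta(s)$, $\underline c(\beta)$ and $\tau(\beta)$ are continuous in $\beta$. So the three theorems carry over, with inner or outer probabilities where measurability is in question.

\begin{thebibliography}{99}\small
\bibitem{AC} E. Arias-Castro. Interpolation of random hyperplanes. \emph{Electron. J. Probab.} 12 (2007), 1052--1071.
\bibitem{ACHZ} E. Arias-Castro, E. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36 (2008).
\bibitem{ADH} E. Arias-Castro, D. Donoho and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. \emph{Ann. Statist.} 34 (2006), 326--349.
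\bibitem{ADHT} E. Arias-Castro, D. Donoho, X. Huo and C. Tovey. Connect the dots: how many random points can a regular curve pass through? \emph{Adv. in Appl. Probab.} 37 (2005), 571--603.
\bibitem{AEL} E. Arias-Castro, B. Efros and O. Levi. Networks of polynomial pieces with application to the analysis of point clouds and images. arXiv:0709.0258.
\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90 (1999).
\bibitem{vdB} J. van den Berg. A note on disjoint-occurrence inequalities for marked Poisson point processes. \emph{J. Appl. Probab.} 33 (1996), 420--426.
\bibitem{BT} Q. Berger and N. Torri. Beyond Hammersley's last-passage percolation: a discussion on possible local and global constraints. arXiv:1802.04046.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. \emph{Random Structures Algorithms} 16 (2000).
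\bibitem{CV} F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. \emph{ALEA} 2 (2006).
\bibitem{Cs} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975).
\bibitem{DM} G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.} 368 (1986).
\bibitem{DZ} J.-D. Deuschel and O. Zeitouni. On increasing subsequences of i.i.d. samples. \emph{Combin. Probab. Comput.} 8 (1999).
\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{FHH} D. Field, A. Hayes and R. Hess. Contour integration by the human visual system: evidence for a local ``association field''. \emph{Vision Research} 33 (1993).
\bibitem{FM} I. Fonseca and S. M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.} 23 (1992).
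\bibitem{Ham} J. M. Hammersley. A few seedlings of research. \emph{Proc. Sixth Berkeley Symp.}, vol. 1, 1972.
\bibitem{Kes} H. Kesten. Aspects of first passage percolation. \emph{Lecture Notes in Math.} 1180, Springer, 1986.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{Last} G. Last. Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes} (G. Peccati and M. Reitzner, eds.), Springer, 2016.
\bibitem{Sep} T. Sepp\"al\"ainen. Large deviations for increasing sequences on the plane. \emph{Probab. Theory Related Fields} 112 (1998).
\end{thebibliography}

\end{document}
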